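# Identifiability of Subgroup Survival Curves through Censoring in Studies with Nonignorable Missing Covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** Subgroup causal effects are hard to identify when the missingness of a covariate depends on both the covariate and the outcome. Without auxiliary variables or parametric models, existing results need one of the two to be binary. We ask what happens when the outcome is a right-censored survival time, and find that censoring is itself a source of identification. The missingness may depend arbitrarily on the covariate, the follow-up time and the event status, and also on the treatment through a separate factor. If censoring can occur throughout follow-up, and the two hazards do not coincide on any interval, then both survival curves of a subgroup are identifiable. This needs no randomization, no completeness condition and no limit on the number of subgroups. Without censoring, the curves of three or more subgroups are not identifiable, even in a randomized experiment. We also give a product-limit estimator and obtain minimax rates. Survival probabilities have the rate of nonparametric regression. Restricted mean survival times have the root-$N$ rate if the treatment is randomized and has no direct effect on the missingness, and lose this rate if either condition is dropped.

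## 1. Introduction

A subgroup analysis needs the covariate that defines the subgroups, and this covariate is often missing for reasons related to its value and to the outcome. With no restriction on the missing data mechanism, the subgroup effects can only be bounded [1, 2].

Ding and Geng [3] gave restrictions that yield point identification. When the missingness depends on the covariate and the outcome but not on the treatment, they identified the subgroup effects in two cases: a binary outcome in a completely randomized experiment, and a binary covariate. Without randomization, a binary outcome gave only odds ratios and signs. They also treated a logistic mechanism involving all three variables, again for binary data.

Later work allows richer variables at other costs. Some results require the covariate missingness to be conditionally independent of the outcome [4, 5]. Others use a shadow variable with a completeness condition or a parametric model [6], and a binary treatment can be a complete shadow variable only for a binary covariate. Sun and Fu [7] keep the treatment-independent mechanism and obtain identification within parametric outcome models. Results for survival data have used ignorability conditions on the failure or censoring time, or the Cox model [8, 9].

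The trial analyzed in [3] followed its patients over time, but its outcome was reduced to a death indicator. In this paper, we ask what can be identified from the censored survival time itself. An uncensored survival time has too many values for the argument of [3]. We show that censoring removes this obstacle: subjects censored at a given time reveal the treatment composition of the risk set, which splits the problem into a sequence of binary ones. To our knowledge, this is the first nonparametric identification of continuous subgroup outcome distributions that allows any number of subgroups, no auxiliary variable, and unrestricted joint dependence of the missingness on the covariate and the outcome.

Several ingredients are known. The odds of treatment among complete cases were used in [3, 7]. Comparing failures with a sample of the risk set gives the hazard ratio, as in density case-control sampling [10]. Recovering a removal rate from a change in composition is the change-in-ratio method of animal ecology [11]. Our extension to longitudinal outcomes uses the linear algebra of complete markets [12]. The new contributions are the identification theorem, its converse and the minimax theory.

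Sections 2 and 3 set out the assumptions and the missing data mechanisms. Section 4 contains the identifiability results, and Section 5 the estimator and its rates. Section 6 discusses limitations. All proofs are in the Supporting Materials.

## 2. Notation and Assumptions

We have $N$ independent and identically distributed subjects. Let $T\in\{0,1\}$ be the treatment and $X\in\{1,\dots,J\}$ the pretreatment covariate, with $P(T=t,X=x)>0$ for all $t,x$. Let $Y(t)$ be the potential failure time, $Y=Y(T)$ the actual failure time, and $C$ the censoring time, which may be infinite. We always observe $T$, the follow-up time $V=\min(Y,C)$ and the status $D=I(Y\le C)$. We set $M=1$ when $X$ is missing, and call the subjects with $M=0$ complete cases.

**Assumption 1.** (Latent ignorability) $T\perp\!\!\!\perp\{Y(1),Y(0)\}\mid X$.

The following stronger assumption is used only where we say so.

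**Assumption 2.** (Complete randomization) $T\perp\!\!\!\perp\{Y(1),Y(0),X\}$.

Censoring may depend on the missing covariate.

**Assumption 3.** (Independent censoring) $C\perp\!\!\!\perp (T,Y)\mid X$.

Fix a horizon $\tau<\infty$, and write $S_t(y\mid x)=P\{Y(t)>y\mid X=x\}$ and $G(y\mid x)=P(C>y\mid X=x)$.

**Assumption 4.** (Continuous hazards) On $[0,\tau]$,
$$S_t(y\mid x)=\exp\Big\{-\int_0^y h_t(u\mid x)\,du\Big\},\qquad G(y\mid x)=\exp\Big\{-\int_0^y\lambda(u\mid x)\,du\Big\},$$
where $h_t>0$ and $\lambda\ge0$ are continuous.

Let $f_t=h_tS_t$ be the failure density, and let $\mu_t(x)=\int_0^\tau S_t(y\mid x)\,dy$ be the restricted mean survival time. The two curves determine every contrast of survival probabilities, in particular the subgroup causal effects
$$CRD_x(y)=S_1(y\mid x)-S_0(y\mid x),\qquad RMD_x=\mu_1(x)-\mu_0(x).$$
We omit $x$ when the subgroup is fixed.

## 3. Missing Data Mechanisms

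Let $\pi(t,x,y,d)=P(M=0\mid T=t,X=x,V=y,D=d)$, assumed positive. We keep the numbering of [3], with $(V,D)$ as the outcome.

- $M_2$. The missingness depends on the treatment and the covariate: $\pi=b_t(x)$.
- $M_3$. The missingness depends on the covariate and the outcome: $\pi=c(x,y,d)$.
- $M_{23}$. Both operate: $\pi=b_t(x)\,c(x,y,d)$.

The positive functions $b_t$ and $c$ are unknown, and $c$ need only be measurable. Mechanism $M_{23}$ contains the other two. Under it the missingness depends on all three variables, so neither the treatment nor the outcome is a shadow variable.

Such a mechanism arises when the covariate is obtained in two stages. A specimen is first collected, with a probability that depends on the arm and on the patient's condition. A laboratory blind to the arm then assays it, with a probability that depends on the specimen, the length of follow-up and the vital status.

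## 4. Identifiability of Causal Effects

Define the probability and the odds of treatment among complete cases,
$$e_d(y\mid x)=P(T=1\mid X=x,V=y,D=d,M=0),\qquad \omega_d=\frac{e_d}{1-e_d}.$$
Thus $\omega_0$ refers to censored subjects and $\omega_1$ to failures. We use their continuous versions. Let
$$\mathcal C_x=\{y\in[0,\tau]:\lambda(y\mid x)>0\},\qquad \mathcal I_x=\{y\in\mathcal C_x:h_1(y\mid x)\ne h_0(y\mid x)\}.$$

**Theorem 1.** For mechanism $M_{23}$, under Assumptions 1, 3 and 4,

(1) the hazard ratio and the hazard difference are identifiable on $\mathcal C_x$, by
$$h_1/h_0=\omega_1/\omega_0,\qquad h_0-h_1=\omega_0'/\omega_0;$$

(2) both hazards are identifiable on $\mathcal I_x$, by
$$h_0=\frac{\omega_0'}{\omega_0-\omega_1},\qquad h_1=\frac{\omega_1}{\omega_0}\,h_0;\tag{1}$$

(3) if $\mathcal I_x$ is dense in $[0,\tau]$, then $S_0(\cdot\mid x)$ and $S_1(\cdot\mid x)$ are identifiable on $[0,\tau]$. The observed distribution determines whether this condition holds.

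Any positive censoring hazard suffices, however small, and the hazards may cross. The theorem uses only the complete cases of one subgroup, so it also applies to a continuous or multivariate $X$, at almost every $x$. The model can be refuted by data, since $\omega_0'$ and $\omega_0-\omega_1$ must have the same sign on $\mathcal C_x$.

**Example 1.** Suppose that $\omega_1(y)=2e^{-y}$. By (A.2) below, this is compatible with the constant hazards $(h_0,h_1)=(\alpha,\alpha+1)$ for every $\alpha>0$. If the censored subjects show $\omega_0(y)=e^{-y}$, then (1) gives $(h_0,h_1)=(1,2)$, with no assumption that the hazards are constant.

The incomplete cases then give the sizes of the subgroups.

**Corollary 1.** In Theorem 1, suppose that every $\mathcal I_x$ is dense and that $C\perp\!\!\!\perp(T,X,Y)$. Suppose also that, for each $t$, the $J$ curves $S_t(\cdot\mid x)$ are linearly independent on $[0,\tau]$. Then the distribution of $(T,X)$ and the population curves $P\{Y(t)>y\}$, $y\le\tau$, are identifiable.

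For the converse, call subgroup $x$ *silent* on an open interval $I\subset(0,\tau)$ if either $\lambda(\cdot\mid x)\equiv0$ on $I$ or $h_1(\cdot\mid x)\equiv h_0(\cdot\mid x)$ on $I$. By continuity, $\mathcal I_x$ fails to be dense exactly when subgroup $x$ is silent on some interval.

**Theorem 2.** Take any distribution satisfying the assumptions of Theorem 1, with $\sup\pi<1$.

(1) If $\mathcal I_x$ is not dense, then the distribution of the complete cases determines neither $S_0(\cdot\mid x)$ nor $S_1(\cdot\mid x)$.

(2) If three subgroups are silent on a common interval $I$, then the whole observed distribution, including the incomplete cases, fails to determine the curves of at least one of them.

(3) Suppose that subgroups $1,2,3$ have no censoring on $I$. Let $y^*\in I$ be such that $f_1(y^*\mid1)\ne f_0(y^*\mid1)$, and such that $P(T=1\mid X=x,V=y^*,D=1)$ differs between $x=2$ and $x=3$. Then every value of $CRD_1(y^*)$ near the true one is compatible with the whole observed distribution.

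These statements remain true if mechanism $M_3$, Assumption 2, or both are known to hold.

By part (1), the condition of Theorem 1(3) is necessary and sufficient for identification from complete cases. By part (2), a randomized experiment with $J\ge3$ and perfect follow-up does not identify the subgroup curves. If the curves in part (3) cross at $y^*$, the data are compatible with both benefit and harm at that time. The number three cannot be lowered, because under $M_3$ the argument of [3, Theorem 3(3)] handles $J=2$.

The same reasoning applies to longitudinal outcomes and to $L$ arms, $T\in\{0,\dots,L-1\}$. Fix a subgroup $x$ and assume latent ignorability. Let the outcome be a path from the root to a leaf of a finite tree, whose nodes are the possible histories. Under treatment $t$, history $\nu$ is followed by its child $\nu'$ with probability $p_t(\nu'\mid\nu)>0$.

At each node that is not a leaf, including the root, follow-up stops with a probability in $(0,1)$. This probability may depend on $x$ and the node, but not on $T$ or the rest of the path. Let $V$ be the last history observed, let $\pi=b_t(x)c(x,V)$, and define
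$$\rho_t(\nu)=\frac{P(T=t\mid X=x,V=\nu,M=0)}{P(T=0\mid X=x,V=\nu,M=0)}.$$

**Theorem 3.** In this longitudinal model,

(1) positive transition probabilities $\tilde p_0$ are compatible with the distribution of $(T,V)$ given $(X=x,M=0)$ if and only if
$$\sum_{\nu'}\tilde p_0(\nu'\mid\nu)\,\rho_t(\nu')=\rho_t(\nu)\quad\text{for all $t$ and all non-leaf $\nu$},\tag{2}$$
and then $\tilde p_t(\nu'\mid\nu)=\tilde p_0(\nu'\mid\nu)\rho_t(\nu')/\rho_t(\nu)$;

(2) that distribution determines the outcome distributions of all arms if and only if, at every non-leaf $\nu$, the matrix with $(t,\nu')$ element $p_t(\nu'\mid\nu)$ has full column rank.

Equation (2) says that the observed odds are martingales under the control distribution. If they are read as asset prices, identifiability is uniqueness of the martingale measure, or market completeness [12]. The number of arms therefore limits the number of branches at each step, and does not limit the number of possible outcomes. Two arms can handle recurrent events or repeated binary measurements, and $K+1$ arms can handle $K$ competing risks. The binary-outcome result [3, Theorem 3(2)] solves (2) for a single step, with randomization supplying the odds at the root.

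## 5. Computational Details and Rates of Convergence

### 5.1 A Product-Limit Estimator

We return to the survival model, take $\tau=1$, and use the complete cases of subgroup $x$.

- *Failures.* Divide $[0,1]$ into $m=\lceil N^{1/2}\rceil$ equal bins. On each bin, let $\hat e_1$ be the proportion treated among the failures.
- *Censored subjects.* Choose an integer $k$. For $j=0,\dots,k$, regress $T$ on a polynomial in $V$ of degree $s-1$ by least squares, using the censored subjects with $V\le1$ and $|kV-j|\le1$. Here $s$ is the smoothness defined below. Call the fit $q_j$, and set $\hat e_0=\sum_jB_jq_j$, where $B_j(y)=\max(0,1-|ky-j|)$.

With $\hat\omega_d=\hat e_d/(1-\hat e_d)$, define
$$\hat S_0(y)=\exp\Big\{-\int_0^y\frac{d\hat\omega_0}{\hat\omega_0-\hat\omega_1}\Big\},\qquad \hat S_1(y)=\hat S_0(y)\frac{\hat\omega_0(y)}{\hat\omega_0(0)},\qquad \hat\mu_t=\int_0^1\hat S_t,$$
and set the estimators to zero if any step is undefined. If $w_j$ is the value of $\hat\omega_1$ on bin $j$, then
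$$\hat S_0(l/m)=\prod_{j=1}^l\frac{\hat\omega_0\{(j-1)/m\}-w_j}{\hat\omega_0(j/m)-w_j}.$$
Each factor solves the two-branch version of (2), and no numerical differentiation is needed.

Under $M_3$ and Assumption 2, $e_0(0)$ equals the known allocation probability $p=P(T=1)$. The *anchored* estimator uses this by replacing $\hat e_0$ with $\hat e_0+\{p-\hat e_0(0)\}B_0$.

### 5.2 Minimax Rates

Fix an integer $s\ge2$ and a constant $A>1$. Let $\mathcal P$ consist of the distributions satisfying $M_{23}$ and Assumptions 1, 3 and 4 for which, on $[0,1]$ and for all $t,x$,

- $h_t$ has $s-1$ continuous derivatives, and $h_t$, these derivatives and $\lambda$ are bounded by $A$ in absolute value;
- $h_t$, $|h_1-h_0|$, $\lambda$, $\pi$ and $P(T=t,X=x)$ are at least $1/A$.

The survival curves thus have $s$ derivatives. No smoothness is required of the missing data mechanism. Let $\mathcal P_3$ be the subclass satisfying $M_3$, and let $\mathcal P_R$ be the subclass satisfying Assumption 2 with a given $p\in(0,1)$. Put $r_N=N^{-s/(2s+1)}$, and fix $y^*\in(0,1]$.

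**Theorem 4.**

(1) With $k=\lceil N^{1/(2s+1)}\rceil$, both $\hat S_t(y^*)-S_t(y^*)$ and $\hat\mu_t-\mu_t$ are $O_p(r_N)$, uniformly over $\mathcal P$.

(2) With $k=\lceil N^{1/4}\rceil$, the anchored estimator satisfies $\hat\mu_t-\mu_t=O_p(N^{-1/2})$, uniformly over $\mathcal P_3\cap\mathcal P_R$.

The rate in part (1) cannot be improved, even by using the incomplete cases.

**Theorem 5.** Let $J\ge2$, and let $A$ be sufficiently large, depending on $(s,J,p)$. There is $\delta>0$ such that, for all large $N$,
$$\inf_{\hat\theta}\ \sup_{P\in\mathcal Q}P\big(|\hat\theta-\theta|\ge\delta r_N\big)\ge\delta,$$
where the infimum is over all estimators based on the observed data, in each of the following cases:

(1) $\theta=CRD_x(y^*)$ and $\mathcal Q=\mathcal P_3\cap\mathcal P_R$;

(2) $\theta=RMD_x$ and $\mathcal Q=\mathcal P_3$;

(3) $\theta=RMD_x$ and $\mathcal Q=\mathcal P_R$.

Table 1 collects the rates. Randomization is no longer needed for identification, but under $M_3$ it is what permits a parametric rate.

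**Table 1.** Rates of convergence. Every entry $r_N$ is minimax optimal.

| Mechanism | Design | $CRD_x(y^*)$ | $RMD_x$ |
|---|---|---|---|
| $M_3$ | randomized | $r_N$ | $N^{-1/2}$ |
| $M_3$ | observational | $r_N$ | $r_N$ |
| $M_{23}$ | either | $r_N$ | $r_N$ |

## 6. Discussion

With a nonignorable missing covariate, censored subjects carry information that no failure can supply. They identify subgroup survival curves that perfect follow-up would leave undetermined. The result has three limitations.

First, the missingness must depend on the outcome through what is known when follow-up ends. Suppose instead that it depends on the failure time even when that time is censored, and that $C$ is independent of all other variables. The censored data are then a randomized function of the uncensored data, so the negative conclusion of Theorem 2(2) carries over. For the same reason, an analyst gains nothing by censoring the data artificially.

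Second, Assumption 3 is essential to formula (1). It is natural for administrative censoring and less so for dropout. It can be replaced by $C\perp\!\!\!\perp(X,Y)\mid T$, with positive continuous censoring hazards $\lambda_t$ and survival functions $G_t$ in the two arms. These are identifiable from $(T,V,D)$, and Theorem 1 holds after dividing $\omega_1$ by $G_1/G_0$ and $\omega_0$ by $G_1\lambda_1/(G_0\lambda_0)$. We do not cover censoring that depends on $T$ and $X$ jointly.

Third, formula (1) divides by a quantity proportional to $h_0-h_1$, and our rates assume that the hazards are separated. Precision can be expected to be poor when the effect is small or few complete cases are censored. We have not derived limiting distributions or studied finite-sample performance. Inference that remains valid near a null effect is an open problem.

## Supporting Materials: Proofs of the Theorems

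Let $H_t(y,x)=P(T=t,X=x,V>y)$, and let $u_{td}(y,x)$ be the density of $(T,X,V,D)$ at $(t,x,y,d)$. By Assumptions 1, 3 and 4, on $[0,\tau]$,
$$H_t=P(T=t,X=x)\,S_tG,\qquad u_{t1}=h_tH_t,\qquad u_{t0}=\lambda H_t.\tag{A.1}$$
The complete cases have density $u_{td}\pi$. The incomplete cases have density $\sum_xu_{td}-\sum_xu_{td}\pi$.

### Proof of Theorem 1

In the ratio of the complete-case densities of the two arms, the factors $c$, $G$ and $\lambda$ cancel. Hence
$$\omega_0=\kappa\frac{S_1}{S_0},\qquad \omega_1=\kappa\frac{S_1h_1}{S_0h_0},\qquad\text{where }\ \kappa=\frac{P(T=1,X=x)\,b_1(x)}{P(T=0,X=x)\,b_0(x)}.\tag{A.2}$$
The first identity holds almost everywhere on $\mathcal C_x$, and the second almost everywhere on $[0,\tau]$. The right-hand sides are the continuous versions. Their ratio, and the logarithmic derivative of the first, give the formulas in part (1). Solving these for $h_0$ and $h_1$ gives the formulas in part (2).

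Now take a second distribution in the model with the same complete-case distribution, and mark it with tildes. Up to a null set, each of $\mathcal C_x$ and $\tilde{\mathcal C}_x$ is the set where censored complete cases have positive density. So the right-hand sides of (A.2) for the two distributions agree almost everywhere on $\mathcal C_x$. They are continuous and $\mathcal C_x$ is relatively open, so they agree everywhere on $\mathcal C_x$, and so do the derivatives of the first.

The two distributions therefore have the same hazard ratio and difference on $\mathcal C_x$, and the same hazards on $\mathcal I_x$. If $\mathcal I_x$ is dense, continuity gives $\tilde h_t=h_t$ on $[0,\tau]$, so $\tilde S_t=S_t$. Finally, $\mathcal I_x$ and $\tilde{\mathcal I}_x$ are relatively open and differ by a null set, so they have the same closure. $\square$

### Proof of Corollary 1

Since $C\perp\!\!\!\perp Y\mid T$, the hazard of $Y$ given $T=t$ equals the observed hazard of failure in arm $t$. Thus
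$$P(Y>y\mid T=t)=\sum_xP(X=x\mid T=t)\,S_t(y\mid x)$$
is identifiable on $[0,\tau]$. The curves on the right are identifiable and linearly independent, so the coefficients are unique. This gives the distribution of $(T,X)$, and then $P\{Y(t)>y\}=\sum_xP(X=x)S_t(y\mid x)$. $\square$

### Proof of Theorem 2

*The perturbation.* Let subgroup $x$ be silent on $I$. Let $\phi_x$ be continuous with compact support in $I$, and suppose that
$$\int_Iu_{t1}(y,x)\phi_x(y)\,dy=0,\qquad t=0,1.\tag{A.3}$$
For small $|\varepsilon|$, define
$$\tilde u_{t1}=u_{t1}(1+\varepsilon\phi_x),\qquad \tilde u_{t0}=u_{t0},\qquad \tilde c(x,y,1)=\frac{c(x,y,1)}{1+\varepsilon\phi_x(y)}.$$
Keep $c(x,y,0)$, $b_t$ and the distribution of $(T,X)$. The complete-case density is unchanged, and $\tilde\pi<1$ because $\sup\pi<1$.

We check that this is a distribution in the model. Its at-risk function is $\tilde H_t=H_t-\varepsilon z_t$, where $z_t(y)=\int_0^yu_{t1}\phi_x$. It is positive for small $|\varepsilon|$, and by (A.3) it equals $H_t$ outside $I$. The failure hazard $\tilde h_t=\tilde u_{t1}/\tilde H_t$ is continuous and positive.

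The censoring hazard $u_{t0}/\tilde H_t$ is continuous, and we claim that it does not depend on $t$. This is clear outside $I$, and also on $I$ if $\lambda\equiv0$ there. If instead $h_1\equiv h_0$ on $I$, then $H_1/H_0$ equals a constant $r$ on $I$. There $u_{1d}=ru_{0d}$ and $z_1=rz_0$, so $\tilde H_1=r\tilde H_0$, and the claim follows.

Given $X$, take $T,Y(0),Y(1),C$ independent with these hazards, and keep the conditional distributions of $Y(t)$ and $C$ beyond $\tau$. This reproduces $\tilde u_{td}$ on $[0,\tau]$ and changes nothing on $V>\tau$. It satisfies Assumptions 1, 3 and 4, and it preserves $M_3$ and Assumption 2 when they hold.

If $\varepsilon\ne0$ and $\phi_x\not\equiv0$, both curves change. Indeed, $\tilde h_t\equiv h_t$ would give $z_t'=-h_tz_t$ with $z_t(0)=0$. Then $z_t\equiv0$, and so $\phi_x\equiv0$.

(1) Condition (A.3) places two linear constraints on an infinite-dimensional space, so it has a nonzero solution.

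(2) Label the three subgroups $1,2,3$, and perturb all of them. The incomplete-case density is also unchanged if
$$\sum_{x=1}^3u_{t1}(y,x)\phi_x(y)=0\quad\text{for }y\in I,\ t=0,1.\tag{A.4}$$
Let $U(y)$ be the $2\times3$ matrix with elements $u_{t1}(y,x)$. If $U$ has rank two somewhere in $I$, shrink $I$ so that it has rank two throughout, and let $v(y)$ be the cross product of its rows. Otherwise its rows are proportional throughout $I$, and we let $v(y)=(u_{01}(y,2),-u_{01}(y,1),0)$.

In both cases $v$ is continuous, never zero, and satisfies $Uv=0$. Thus $\phi_x=\xi v_x$ satisfies (A.4) for every continuous $\xi$ with compact support in $I$. Condition (A.3) places six linear constraints on $\xi$, so a nonzero solution exists. For this $\xi$, at least one $\phi_x$ is nonzero.

(3) The last two columns of $U(y^*)$ are linearly independent. We may therefore use the cross product on an interval around $y^*$, and $v_1(y^*)\ne0$. Since $G$ is constant on $I$ and is not perturbed, $CRD_1(y^*)$ changes by
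$$-\varepsilon\int_I I(y\le y^*)\{f_1(y\mid1)-f_0(y\mid1)\}\,v_1(y)\,\xi(y)\,dy.$$
The function multiplying $\xi$ has a jump at $y^*$, whereas the functions defining the six constraints are continuous. This linear functional is therefore not a combination of the constraints, and some $\xi$ satisfying them makes it nonzero. Letting $\varepsilon$ range over a neighborhood of zero proves the claim. $\square$

### Proof of Theorem 3

Let $P_t(\nu)$ be the product of the transition probabilities from the root to $\nu$. Then
$$P(T=t,X=x,V=\nu,M=0)=P(T=t,X=x)\,b_t(x)\,P_t(\nu)\,g(\nu)\,c(x,\nu),$$
where $g(\nu)>0$ collects the probabilities of continuing and stopping follow-up, and is free of $t$. So $\rho_t(\nu)$ is a constant multiple of $P_t(\nu)/P_0(\nu)$, which gives
$$p_t(\nu'\mid\nu)=p_0(\nu'\mid\nu)\rho_t(\nu')/\rho_t(\nu).\tag{A.5}$$

(1) Every compatible distribution satisfies (A.5), and summing over $\nu'$ gives (2).

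Conversely, take a positive solution $\tilde p_0$ of (2), and define $\tilde p_t$ by (A.5). These are transition probabilities by (2), and $\tilde P_t/\tilde P_0=P_t/P_0$. Set $\tilde c=\gamma cP_0/\tilde P_0$, with a constant $\gamma>0$ small enough that $b_t\tilde c\le1$. Every complete-case probability in subgroup $x$ is multiplied by $\gamma$, so the conditional distribution is unchanged.

(2) The equations (2) separate over the nodes, and the one for $t=0$ says that $\tilde p_0(\cdot\mid\nu)$ sums to one. The true $p_0(\cdot\mid\nu)$ is a strictly positive solution. It is therefore the only positive solution exactly when the matrix $(\rho_t(\nu'))$ has full column rank. By (A.5), this matrix differs from $(p_t(\nu'\mid\nu))$ by positive row and column scalings. $\square$

### Proof of Theorem 4

Here $K$ denotes constants depending only on $(s,A)$, and all stochastic orders are uniform over the class. Write $a=1/k$ and $\epsilon_d=\hat e_d-e_d$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$.

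By (A.1), (A.2) and $A^{-2}\le\kappa\le A^2$, the following hold uniformly over $\mathcal P$. The functions $e_d$ are bounded away from $0$ and $1$. The function $e_0$ has $s$ bounded derivatives, and $e_1$ has at least one. The gap $|\omega_0-\omega_1|=\omega_0|h_0-h_1|/h_0$ is bounded away from zero. The complete-case densities are bounded above and away from zero on $[0,1]$.

*Step 1: the two regressions.* Condition on which subjects are complete cases in subgroup $x$, and on their values of $(V_i,D_i)$. The residuals $U_i=T_i-e_{D_i}(V_i)$ are then independent, bounded and of mean zero. Let $z(u)=(1,u,\dots,u^{s-1})^\top$ and $z_{ij}=z(kV_i-j)$. Let $\Gamma_j=\sum_iz_{ij}z_{ij}^\top$, summed over the censored subjects in window $j$.

With probability tending to one, every bin contains at least $N/(Km)$ failures, every window contains at most $KNa$ censored subjects, and every $\Gamma_j$ has smallest eigenvalue at least $Na/K$. Indeed, the density bounds give these inequalities for the expectations. Bernstein's inequality, applied to each count and matrix element, and a union bound then give the claim, because $N/m$ and $Na$ are at least $N^{1/2}/2$. We work on this event, and the expectations below are conditional.

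Let $\bar q_j$ be the Taylor polynomial of $e_0$ at $j/k$, of degree $s-1$. On window $j$ we have $|\bar q_j-e_0|\le Ka^s$ and $|\bar q_j'-e_0'|\le Ka^{s-1}$. Hence
$$q_j(y)-\bar q_j(y)=z(ky-j)^\top(\beta_j+Z_j),\qquad |\beta_j|\le Ka^s,\qquad Z_j=\Gamma_j^{-1}\sum_iz_{ij}U_i,$$
where $\beta_j$ is conditionally nonrandom. Since $\sum_jB_j=1$, the error $\epsilon_0(y)$ is a bias of size at most $Ka^s$ plus a sum $\sum_iW_i(y)U_i$, with
$$|W_i(y)|\le K(Na)^{-1}I(|V_i-y|\le2a).$$
In particular, $\sum_iW_i(y)^2\le K/(Na)$ and $\int|W_i|\le K/N$. Put $\delta_N^2=a^{2s}+(Na)^{-1}$. For every $y$, and every fixed function $\gamma$ with $|\gamma|\le1$,
$$E\,\epsilon_0(y)^2\le K\delta_N^2,\qquad E\Big(\int_0^1\gamma\epsilon_0\Big)^2\le K(a^{2s}+N^{-1}).\tag{A.6}$$

The histogram $\hat e_1$ has bias at most $K/m$. Each of its weights is at most $Km/N$ and is supported on one bin. The same calculation gives
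$$E\|\epsilon_1\|^2\le KN^{-1/2},\qquad E\Big(\int_0^1\gamma\epsilon_1\Big)^2\le KN^{-1}.\tag{A.7}$$
These two bounds still hold after conditioning on the treatments of the censored subjects, so $\gamma$ may depend on $\hat e_0$ in (A.7).

The function $\hat e_0$ is continuous and piecewise polynomial, and
$$\sup|\epsilon_0|+a\sup|\epsilon_0'|\le K(a^s+\max_j|Z_j|).$$
Hoeffding's inequality and a union bound give $\max_j|Z_j|=O_p[\{\log N/(Na)\}^{1/2}]$ and $\sup|\epsilon_1|=o_p(1)$. Both choices of $k$ satisfy $Na^3/\log N\to\infty$, so
$$\sup|\epsilon_0|=o_p(a),\qquad\sup|\epsilon_0'|=o_p(1),\qquad\sup|\epsilon_1|=o_p(1).\tag{A.8}$$

On $\mathcal P_3\cap\mathcal P_R$ we have $e_0(0)=p$, so anchoring replaces $\epsilon_0$ by $\epsilon_0-\epsilon_0(0)B_0$. Since $0\le B_0\le1$, $\int B_0\le a$ and $|B_0'|\le1/a$, the bounds (A.6) and (A.8) continue to hold.

By (A.8), with probability tending to one, $\hat\omega_0'$ is bounded and all denominators below are bounded away from zero. We restrict attention to this event when using Taylor expansions.

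*Step 2: removing the error in $\hat\omega_1$.* Define
$$R(y)=\int_0^y\frac{d\hat\omega_0}{\hat\omega_0-\hat\omega_1}-\int_0^y\frac{d\hat\omega_0}{\hat\omega_0-\omega_1}.$$
A Taylor expansion in $\hat e_1$ gives $R(y)=\int_0^y\hat\gamma\epsilon_1+O(\|\epsilon_1\|^2)$, where $\hat\gamma$ is bounded and depends on the data only through $\hat e_0$. By (A.7), both $R(y^*)$ and $\|R\|$ are $O_p(N^{-1/2})$.

*Step 3: removing the derivative of $\hat\omega_0$.* For any absolutely continuous $w$ that never equals $\omega_1$,
$$\int_0^y\frac{dw}{w-\omega_1}=\Big[\log|w-\omega_1|\Big]_0^y+\int_0^y\frac{\omega_1'}{w-\omega_1}\,du.$$
Apply this to $w=\hat\omega_0$ and to $w=\omega_0$, subtract, and expand in $\epsilon_0$. Using (1) and $S_1=S_0\,\omega_0/\omega_0(0)$, we find that $\zeta_t=\log(\hat S_t/S_t)$ satisfies
$$\zeta_t(y)=\alpha_t(y)\epsilon_0(y)-\alpha_t(0)\epsilon_0(0)+\int_0^y\gamma\epsilon_0-R(y)+O\{\epsilon_0(y)^2+\epsilon_0(0)^2+\|\epsilon_0\|^2\},\tag{A.9}$$
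where $\alpha_t$ and $\gamma$ are bounded nonrandom functions.

By (A.6) and Step 2, $\zeta_t(y^*)$ and $\|\zeta_t\|$ are $O_p(\delta_N)$. Moreover, $\zeta_t$ is uniformly bounded on our event, so $|\hat S_t-S_t|\le K|\zeta_t|$. In part (1), $\delta_N\asymp r_N$, which proves that part.

In part (2), $\epsilon_0(0)=0$, $a^s\le N^{-1/2}$ and $\delta_N^2=O(N^{-3/4})$. By (A.9) and Fubini's theorem,
$$\hat\mu_t-\mu_t=\int_0^1S_t\zeta_t+O(\|\zeta_t\|^2)=\int_0^1\Big\{S_t(u)\alpha_t(u)+\gamma(u)\int_u^1S_t\Big\}\epsilon_0(u)\,du+O_p(N^{-1/2}).$$
The remaining integral is $O_p(N^{-1/2})$ by the second bound in (A.6). $\square$

### Proof of Theorem 5

We use the two-point bound [13, Theorem 2.2]: if the Kullback–Leibler divergence between two distributions is at most $\alpha$, every test between them has an error probability of at least $e^{-\alpha}/4$ under one of them. The Kullback–Leibler divergence is at most the $\chi^2$ divergence and is additive over subjects. It therefore suffices to find $P,\tilde P\in\mathcal Q$ whose values of $\theta$ differ by at least a constant times $r_N$, and whose observed distributions have $\chi^2$ divergence $O(1/N)$ for one subject.

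Take $x=1$. Under $P$, let $T\sim\text{Bernoulli}(p)$ be independent of a uniform $X$. In every subgroup and at all times, let $h_0=1/2$, $h_1=1$, $\lambda=1$, $b_t=1$ and $c=1/2$.

Put $a=N^{-1/(2s+1)}$, so that $a^s=r_N$. Let $\psi$ be smooth and supported on $[-1,1]$, with $\psi(0)=1$, and set
$$\eta(y)=a^s\psi\{(y-y_0)/a\},$$
where $y_0=y^*$ in case (1) and $y_0=0$ otherwise. We perturb subgroup 1 with the sign $\sigma=1$ and subgroup 2 with $\sigma=-1$. In every case the censoring distribution is kept, and in these two subgroups
$$\tilde c(x,y,0)=\frac12,\qquad\tilde c(x,y,1)=\frac{1}{2\{1-\sigma\eta'(y)\}}.$$

(1) For large $N$, $\eta(0)=0$. Set $\tilde S_t=S_t(1+\sigma h_t\eta)$, so that $\tilde f_t=f_t(1+\sigma h_t\eta-\sigma\eta')$. For censored subjects and for failures, the ratios of the new complete-case densities to the old are, respectively,
$$1+\sigma h_t\eta\qquad\text{and}\qquad1+\frac{\sigma h_t\eta}{1-\sigma\eta'}.\tag{A.10}$$
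The effect $CRD_1(y^*)$ changes by $a^s(e^{-y^*}-e^{-y^*/2}/2)$. The factor in parentheses is positive on $[0,1]$.

(2) Set
$$\tilde S_t=S_t\,\frac{1+\sigma h_t\eta}{1+\sigma h_ta^s},\qquad\tilde P(T=t,X=x)=P(T=t,X=x)(1+\sigma h_ta^s).$$
These probabilities sum to one because the two signs cancel. Mechanism $M_3$ holds, and the complete-case ratios are again (A.10).

(3) Keep the distribution of $(T,X)$, so that Assumption 2 holds, and set
$$\tilde S_t=S_t\{1+\sigma h_t(\eta-a^s)\},\qquad\tilde b_t=(1-\sigma h_ta^s)^{-1}.$$
The complete-case ratios are now
$$1+\frac{\sigma h_t\eta}{1-\sigma h_ta^s}\qquad\text{and}\qquad1+\frac{\sigma h_t\eta-h_ta^s\eta'}{(1-\sigma h_ta^s)(1-\sigma\eta')}.$$

In cases (2) and (3), $\mu_t(1)$ changes by $-a^sh_t\mu_t(1)+O(a^{s+1})$. Since $h_t\mu_t(1)=1-e^{-h_t}$, the effect $RMD_1$ changes by $-a^s(e^{-1/2}-e^{-1})+O(a^{s+1})$.

In all three cases, $\eta^{(j)}=O(a^{s-j})$ for $j\le s$. The perturbed hazards therefore have $s-1$ uniformly bounded derivatives. The perturbed hazards, missingness probabilities and cell probabilities also converge uniformly to those of $P$. Thus $P,\tilde P\in\mathcal Q$ when $A$ and $N$ are large.

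In all three cases, the complete-case density ratio is $1+O(a^s)$ for $|y-y_0|\le a$, and equals one elsewhere. The total density $\sum_xu_{td}$ is unchanged, because the perturbations of subgroups 1 and 2 cancel. Under $P$ the incomplete cases make up half of this total, so their density ratio has the same two properties. The event $|V-y_0|\le a$ has probability $O(a)$. Hence the $\chi^2$ divergence is $O(a^{2s+1})=O(1/N)$. $\square$
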